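# Optimality of an a posteriori parameter choice for nonlinear Tikhonov regularization under range invariance and stability conditions with arbitrary constants

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the a posteriori rule of Scherzer, Engl and Kunisch for Tikhonov regularization of nonlinear ill-posed problems. Assuming that the range of the derivative is uniformly invariant on a ball, we prove an oracle-type error bound for every threshold $c>1$. It applies once it is smaller than the distance from the solution to the boundary of the ball. If a stability inequality also holds, with any constant, the rule is order optimal under general source conditions. This extends the main theorem of Argyros et al. (RACSAM 113:2813–2826, 2019) and removes its center-Lipschitz and smallness conditions. If the stability inequality is two-sided, we obtain the exact order of the error at every root of the rule, for all data with small noise level. For an injective linear operator composed with a bi-Lipschitz diffeomorphism, the stability inequality is also necessary for a uniform rate $O(\delta^{2/3})$.

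**Keywords** Nonlinear ill-posed problems · Tikhonov regularization · A posteriori parameter choice · Range invariance

**Mathematics Subject Classification** 65J20 · 65J15 · 47J06

## 1 Introduction

Argyros, Cho, George and Xiao [2] analyzed an a posteriori choice of the Tikhonov parameter for the equation

$$F(x)=y, \tag{1.1}$$

where $F:D(F)\subseteq X\to Y$ is a Fréchet differentiable operator between real Hilbert spaces. We are given data with $\|y^\delta-y\|\le\delta$, $\delta>0$, and an initial guess $x_0$. A solution $\hat x$ of (1.1) closest to $x_0$ is approximated by a minimizer $x_\alpha^\delta$ of

$$\|F(x)-y^\delta\|^2+\alpha\|x-x_0\|^2,\qquad x\in D(F). \tag{1.2}$$

We assume that minimizers exist, as they do when $F$ is weakly sequentially closed. They need not be unique. Throughout,

$$e_0=x_0-\hat x,\qquad \rho=\|e_0\|<r\le\infty,\qquad U=\{x:\|x-x_0\|<r\}\subseteq D(F).$$

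The parameter is chosen by means of

$$f(\alpha,x)=\alpha\big\langle F(x)-y^\delta,(\alpha I+F'(x)F'(x)^*)^{-1}(F(x)-y^\delta)\big\rangle .$$

**Rule 1** Fix $c>1$ and $\theta\ge1$.

1. If $\|F(x_0)-y^\delta\|^2\le c\delta^2$, put $\alpha=\infty$ and $x_\alpha^\delta=\bar x=x_0$.
2. Otherwise take parameters $0<\alpha\le\bar\alpha\le\theta\alpha$ and corresponding minimizers $x_\alpha^\delta$, $\bar x$ such that
$$f(\alpha,x_\alpha^\delta)\le c\delta^2\le f(\bar\alpha,\bar x). \tag{1.3}$$

The output is $x_\alpha^\delta$.

The classical rule asks for a *root*, $f(\alpha,x_\alpha^\delta)=c\delta^2$. This is the special case $\bar\alpha=\alpha$, $\bar x=x_\alpha^\delta$. As with the sequential discrepancy principle [8], allowing $\theta>1$ makes continuity of $f$ unnecessary.

The rule goes back to Raus [15] and Gfrerer [5] for linear problems and to Scherzer, Engl and Kunisch [16] for nonlinear ones. Jin and Hou [11] proved its order optimality for $e_0\in R((F'(\hat x)^*F'(\hat x))^{\nu/2})$, $0<\nu\le2$, under the following condition with $K_0\rho$ sufficiently small.

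**Assumption 1.1** We have $r<\infty$, and for all $x,z\in U$ and $v\in X$ there is $k(x,z,v)\in X$ with
$$[F'(x)-F'(z)]v=F'(z)k(x,z,v),\qquad \|k(x,z,v)\|\le K_0\|x-z\|\|v\|.$$

Further analyses are due to Jin [9], Tautenhahn and Jin [17] and, for general source conditions, Mahale and Nair [13]. The paper [17] also treats Lipschitz continuous derivatives without range invariance, for $\nu\ge1$ and a small source element. We do not consider that setting. In [2], the conditions are centered at $x_0$.

**Assumption 1.2** We have $r<\infty$, and with $A_0=F'(x_0)$, for all $x\in U$ and $v\in X$ there are $k_1,k_2\in X$ with

1. $[F'(x)-A_0]v=A_0k_1$ and $\|k_1\|\le L_0\|x-x_0\|\|v\|$;
2. $[F'(x)^*-A_0^*]A_0v=A_0^*A_0k_2$ and $\|k_2\|\le L_0^*\|x-x_0\|\|v\|$.

For a bounded linear operator $A:X\to Y$ we write $T=A^*A$ and consider the source condition

$$e_0=\varphi(T)w. \tag{1.4}$$

Here $\varphi$ is continuous and strictly increasing on $[0,a]$, $a\ge\|A\|^2$, with $\varphi(0)=0$ and $\beta\varphi(\lambda)/(\beta+\lambda)\le\varphi(\beta)$ for $\beta,\lambda\in(0,a]$. Put $\chi(t)=t\sqrt{\varphi^{-1}(t)}$.

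Theorem 2.5 of [2] states the rate $O(\chi^{-1}(\delta))$ under Assumption 1.2 and (1.4) with $A=A_0$. It requires $(1+L_0r)(1+L_0^*r)<2$ and a multiplicative $\chi^{-1}$. Its proof also uses $F''$ and needs $c>4$.

To our knowledge, all earlier rate results for this rule in the nonlinear case treat $F$ as a small perturbation of a linear operator. We use instead the following condition, in which nothing has to be small.

**Assumption 1.3** There are a bounded linear operator $A:X\to Y$ and $b\ge1$ such that
$$b^{-1}\|A^*\xi\|\le\|F'(x)^*\xi\|\le b\|A^*\xi\|\qquad(x\in U,\ \xi\in Y).$$

By Douglas' lemma [3], this says that $R(F'(x))=R(A)$ with uniform bounds. See Kaltenbacher [12] for range invariance in coefficient identification.

The smoothness of $e_0$ is measured as follows. Fix $q\in[0,1)$. For $\beta>0$, let $\omega_q(\beta)$ be the least $\omega\ge0$ such that, for all $x,\tilde x\in U$,

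$$\langle e_0,x-\tilde x\rangle\le\omega\Big(\|x-\tilde x\|+\frac1\beta\|A^*(F(x)-F(\tilde x))\|\Big)+\frac q2\big(\|x-\hat x\|^2+\|\tilde x-\hat x\|^2\big). \tag{1.5}$$

This imposes no condition, since $\omega=\rho$ is always admissible. The function $\omega_q$ is nondecreasing. We put

$$\Omega_q(\delta)=\inf_{\beta>0}\Big(\omega_q(\beta)+\frac\delta{\sqrt\beta}\Big),\qquad \psi(\beta)=\beta\|(\beta I+T)^{-1}e_0\|,\qquad \Psi(\delta)=\inf_{\beta>0}\Big(\psi(\beta)+\frac\delta{\sqrt\beta}\Big).$$

Thus $\Psi$ is the usual oracle bound for the linear operator $A$. To estimate $\omega_0$ we use, for some $s\in(0,2]$ and any $m>0$, the stability inequality

$$\|T^{s/2}(x-\tilde x)\|\le m\|T^{s/2}z\|\quad\text{whenever }x,\tilde x\in U,\ Az=F(x)-F(\tilde x). \tag{1.6}$$

Under Assumption 1.3 such a $z$ always exists (Lemma 2.1). For $s=1$, (1.6) then reads $\|A(x-\tilde x)\|\le m\|F(x)-F(\tilde x)\|$. For $s=2$, it is the left half of

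$$m^{-1}\|T(x-\tilde x)\|\le\|A^*(F(x)-F(\tilde x))\|\le m\|T(x-\tilde x)\|\qquad(x,\tilde x\in U). \tag{1.7}$$

Our results, valid for every $c>1$, are the following.

1. Under Assumption 1.3 alone, $\|x_\alpha^\delta-\hat x\|\le C\,\Omega_q(\delta)$ with an explicit $C$, whenever the right side is less than $r-\rho$ (Theorem 2.4).
2. If also (1.4) holds, and (1.6) holds with $s=2$, the error is $O(\chi^{-1}(\delta))$ whatever the sizes of $b$, $m$, $\rho$ and $\|w\|$. This contains [2, Theorem 2.5]. For $s<2$ we obtain the optimal Hölder rates for $\nu\le s$ (Corollary 2.6).
3. Under Assumption 1.1, with $A=F'(\hat x)$, it suffices that $K_0\rho<1$. The number 1 cannot be increased (Corollary 2.6, Example 3.3).
4. Under Assumption 1.3 and (1.7), or in the setting of item 3, the error at every root has the exact order $\Psi(\delta)$ for small $\delta$ and all admissible data. No source condition is needed (Theorem 2.8, Remark 2.10).
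5. If $F$ is an injective linear operator composed with a bi-Lipschitz $C^1$ diffeomorphism of $X$, then (1.6) with $s=2$ is necessary and sufficient for the uniform rate $O(\delta^{2/3})$ (Theorem 2.9).

**Remark 1.4** Inequality (1.5) is a two-point relative of the variational source conditions of Hofmann et al. [7]. Higher order conditions for linear operators were introduced by Grasmair [6] and Andreev et al. [1]. The symmetrized inequality of [1] is the closest to ours. Comparing a minimizer with a point near $\hat x$, rather than with $\hat x$ itself, is an idea of Neubauer [14]. Our comparison point is built from the minimizer. This gives the main cross term a favorable sign and makes smallness unnecessary.

**Example 1.5** Let $X=H^1(0,1)$, $Y=L^2(0,1)$ and $F(x)=K(g\circ x)$, where $K$ is bounded and linear on $L^2$, $g\in C^2(\mathbb R)$ and $g'>0$. Then $F$ is weakly sequentially continuous, and $F'(x)v=A(g'(x)v)$ with $A=K|_{H^1}$. On bounded sets, $g'(x)$ and $1/g'(x)$ are bounded in the Banach algebra $H^1$. Hence Assumption 1.3 holds for every $x_0$ and every finite $r$.

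Section 2 contains the error analysis, and Sect. 3 gives further examples.

## 2 Error analysis

Lemmas 2.1–2.3 and 2.7 are stated under Assumption 1.3. We write $\omega=\omega_q$ and $\gamma=1/(1-q)$.

We use three elementary facts. First, $t^2\le a_1t+a_2$ with $a_1,a_2\ge0$ implies $t\le a_1+\sqrt{a_2}$. Second, solving the normal equation gives

$$f(\alpha,x)=\min_{h\in X}\big\{\|F(x)-y^\delta-F'(x)h\|^2+\alpha\|h\|^2\big\}. \tag{2.1}$$

Third, for a bounded linear $S:X\to Y$, the Riesz theorem gives

$$|\langle g,\xi\rangle|\le t\|S^*\xi\|\ \text{ for all }\xi\quad\Longrightarrow\quad g=Sh,\ \ h\in(\ker S)^\perp,\ \ \|h\|\le t. \tag{2.2}$$

In particular, for $x\in U$ and $z\in X$ there are $h_1,h_2$ with

$$Az=F'(x)h_1,\qquad F'(x)z=Ah_2,\qquad \|h_1\|,\|h_2\|\le b\|z\|. \tag{2.3}$$

By (2.1) with $h=0$ and comparison with $\hat x$, every minimizer $x$ of (1.2) satisfies

$$f(\alpha,x)+\alpha\|x-x_0\|^2\le\delta^2+\alpha\rho^2. \tag{2.4}$$

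Under Assumption 1.3, Rule 1 can always be carried out if $\theta>1$. Indeed, (2.4) gives $f<c\delta^2$ for small $\alpha$. As $\alpha\to\infty$, the minimizers tend to $x_0$ and $F'$ stays bounded, so $f\to\|F(x_0)-y^\delta\|^2$. In the second case of the rule, two consecutive points of the grid $\{\theta^j:j\in\mathbb Z\}$ therefore satisfy (1.3).

The first lemma supplies comparison points. Its proof follows Ekeland's approach to inverse function theorems [4].

**Lemma 2.1**

(i) *For $x,\tilde x\in U$ there is $z\in(\ker A)^\perp$ with $F(x)-F(\tilde x)=Az$ and $\|z\|\le b\|x-\tilde x\|$.*

(ii) *If $u\in U$, $z\in X$ and $2b\|z\|<r-\|u-x_0\|$, there is $\tilde x\in U$ with $F(\tilde x)=F(u)+Az$ and $\|\tilde x-u\|\le2b\|z\|$.*

*Proof* The mean value theorem gives $|\langle F(x)-F(\tilde x),\xi\rangle|\le b\|x-\tilde x\|\|A^*\xi\|$. So (i) follows from (2.2).

For (ii) we may assume $z\in(\ker A)^\perp$. Define $H:U\to(\ker A)^\perp$ by $AH(x)=F(x)-F(u)$. By (i), $H$ is Lipschitz continuous. Let $M\subset U$ be a closed ball about $u$ of radius greater than $2b\|z\|$, and put $\Phi(x)=\|z-H(x)\|$. Since $\Phi$ is continuous and nonnegative and $M$ is complete, Ekeland's variational principle gives $\tilde x\in M$ with

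$$\Phi(\tilde x)+\frac{\|\tilde x-u\|}{2b}\le\Phi(u)=\|z\|,\qquad \Phi(\tilde x)\le\Phi(x)+\frac{\|x-\tilde x\|}{2b}\quad(x\in M).$$

Thus $\|\tilde x-u\|\le2b\|z\|$, and $\tilde x$ is interior to $M$.

Suppose $p=z-H(\tilde x)\neq0$. By (2.3), $Ap=F'(\tilde x)v$ with $\|v\|\le b\|p\|$. The quotients $p_t=(H(\tilde x+tv)-H(\tilde x))/t$ are bounded in $(\ker A)^\perp$, and $Ap_t\to Ap$ as $t\downarrow0$. Hence $p_t\to p$ weakly, and

$$\Phi(\tilde x+tv)=\|p-tp_t\|=(1-t)\|p\|+o(t).$$

But the second Ekeland inequality gives $\Phi(\tilde x+tv)\ge(1-t/2)\|p\|$. This contradiction shows $p=0$. □

**Lemma 2.2** *Let $x\in U$ minimize (1.2), let $\mu,\beta>0$, and put*
$$z_\mu=(\mu I+T)^{-1}A^*(F(x)-y),\qquad Z=\|z_\mu\|,\qquad E=\|x-\hat x\|.$$
*If $2bZ<r-\rho$, then*

$$\|F(x)-y^\delta-Az_\mu\|^2+2\mu Z^2+\frac\alpha\gamma E^2\le\delta^2+8b^2\alpha Z^2+2\alpha\omega(\beta)\Big(E+2bZ+\frac\mu\beta Z\Big) \tag{2.5}$$

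*and*

$$\frac{E^2}\gamma\le\frac{\delta^2}\alpha+8b^2Z^2+2\omega(\mu)(E+3bZ). \tag{2.6}$$

*Under the same condition on $Z$, (2.6) also holds for $\alpha=\infty$, $x=x_0$.*

*Proof* By Lemma 2.1 there is $\tilde x\in U$ with $F(\tilde x)=y+Az_\mu$ and $\|\tilde x-\hat x\|\le2bZ$. Put $d=F(x)-F(\tilde x)$ and $n=y^\delta-y$. The definition of $z_\mu$ gives $A^*d=\mu z_\mu$. Therefore

$$\|F(x)-y^\delta\|^2-\|F(\tilde x)-y^\delta\|^2=\|d\|^2+2\langle d,Az_\mu-n\rangle=\|d-n\|^2-\|n\|^2+2\mu Z^2. \tag{2.7}$$

By (1.5),

$$\begin{aligned}\|x-x_0\|^2-\|\tilde x-x_0\|^2&=E^2-\|\tilde x-\hat x\|^2-2\langle e_0,x-\tilde x\rangle\\&\ge\frac{E^2}\gamma-8b^2Z^2-2\omega(\beta)\Big(E+2bZ+\frac\mu\beta Z\Big).\end{aligned} \tag{2.8}$$

Since $x$ is a minimizer, the left side of (2.7) plus $\alpha$ times the left side of (2.8) is nonpositive. As $d-n=F(x)-y^\delta-Az_\mu$, this proves (2.5). Taking $\beta=\mu$ gives (2.6). If $x=x_0$, the left side of (2.8) is itself nonpositive, which gives the last assertion. □

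**Lemma 2.3** *Let $x$ minimize (1.2) and let $f(\alpha,x)\ge\delta^2$. Then $x\in U$. If moreover $8b\sqrt\gamma\,\omega(\alpha)<r-\rho$, then*
$$f(\alpha,x)\le\delta^2+22\gamma b^2\alpha\,\omega(\alpha)^2,\qquad \|x-\hat x\|\le7\gamma b\,\omega(\alpha).$$

*Proof* By (2.4), $\|x-x_0\|\le\rho$. Write $\omega$ for $\omega(\alpha)$, and put $\varepsilon=(r-\rho)/(2b)$ and $\mu_0=9b^2\alpha$. By (2.1) and (2.3),
$$f(\alpha,x)\le\|F(x)-y^\delta-Az_\mu\|^2+b^2\alpha Z^2 .$$
Suppose $\mu\ge\mu_0$ and $Z<\varepsilon$. Apply (2.5) with $\beta=\alpha$. Since $2\mu-9b^2\alpha\ge\mu$ and $4b\alpha\le\mu$, we get

$$f(\alpha,x)-\delta^2+\mu Z^2+\frac\alpha\gamma E^2\le2\alpha\omega E+3\mu\omega Z. \tag{2.9}$$

Now $2\omega E-E^2/\gamma\le\gamma\omega^2$. Hence $Z^2\le3\omega Z+\gamma\omega^2$, and so $Z\le4\sqrt\gamma\,\omega<\varepsilon$.

The continuous function $\mu\mapsto\|z_\mu\|$ on $[\mu_0,\infty)$ thus omits the interval $(4\sqrt\gamma\,\omega,\varepsilon)$. It tends to $0$ at infinity, so it stays below $\varepsilon$. Consequently (2.9) holds for $\mu=\mu_0$. Using $3\omega Z-Z^2\le\frac94\omega^2$, we find
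$$f(\alpha,x)-\delta^2+\frac\alpha\gamma E^2\le2\alpha\omega E+\frac{81}4b^2\alpha\omega^2 .$$
This gives $f(\alpha,x)-\delta^2\le(\gamma+\frac{81}4b^2)\alpha\omega^2$ and $E\le(2\gamma+\frac92b\sqrt\gamma)\omega$, which imply both estimates. □

**Theorem 2.4** *Let Assumption 1.3 hold, let $q\in[0,1)$, and put*
$$\kappa=\sqrt\theta\,\max\Big\{1,\ b\sqrt{\frac{22\gamma}{c-1}}\Big\},\qquad C=9\gamma b^2\sqrt c\,\kappa .$$
*If $C\,\Omega_q(\delta)<r-\rho$, then every output of Rule 1 satisfies*
$$\|x_\alpha^\delta-\hat x\|\le C\,\Omega_q(\delta),\qquad \frac\delta{\sqrt\alpha}\le\kappa\,\Omega_q(\delta).$$
*In particular, if $r=\infty$, these estimates hold for every $\delta>0$.*

*Proof* Take any $\beta>0$ for which $S=\omega(\beta)+\delta/\sqrt\beta$ satisfies $CS<r-\rho$, and put $t=\kappa S$.

We first show $\delta/\sqrt\alpha\le t$. This is clear if $\alpha=\infty$ or $\bar\alpha\ge\beta$. If $\bar\alpha<\beta$, then $\omega(\bar\alpha)\le S$. Since $8b\sqrt\gamma\le C$, Lemma 2.3 applies to $\bar x$ and gives
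$$(c-1)\delta^2\le22\gamma b^2\bar\alpha S^2\le22\gamma b^2\theta\alpha S^2,$$
as required.

Write $x=x_\alpha^\delta$. By (2.4), $\|x-x_0\|\le\rho+t<r$, so $x\in U$. Put $\mu=\min\{\alpha,\beta\}$. Then $\omega(\mu)\le t$ and $\delta/\sqrt\mu\le t$. By (1.3), (2.1) and (2.3), we can write
$$F(x)-y=Ah+g,\qquad \|h\|\le\frac{b\sqrt c\,\delta}{\sqrt\alpha},\qquad \|g\|\le(\sqrt c+1)\delta .$$
For $\alpha=\infty$ this holds with $h=0$. Since $\|(\mu I+T)^{-1}T\|\le1$ and $\|(\mu I+T)^{-1}A^*\|\le1/(2\sqrt\mu)$,
$$Z=\|z_\mu\|\le\|h\|+\frac{\|g\|}{2\sqrt\mu}\le2b\sqrt c\,t .$$
Hence $2bZ\le CS<r-\rho$, and (2.6) yields
$$\frac{E^2}\gamma\le2tE+(1+32b^4c+12b^2\sqrt c)\,t^2\le2tE+45b^4c\,t^2 .$$
Thus $E\le(2\gamma+b^2\sqrt{45\gamma c})\,t\le CS$. Taking the infimum over $\beta$ proves both estimates. □

We next estimate $\omega_q$ and relate our hypotheses to the earlier ones.

**Lemma 2.5**

(i) *Assumption 1.3 and (1.6) imply*
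$$\omega_0(\beta)\le(1+bm)\,\beta^{s/2}\|(\beta^{s/2}I+T^{s/2})^{-1}e_0\|.$$
*For $s=2$ the right side is $(1+bm)\psi(\beta)$.*

(ii) *Assumption 1.2 with $L_0r<1$ and $L_0^*r<1$ implies Assumption 1.3 and (1.7), with $A=A_0$, $b=(1-L_0r)^{-1}$ and $m=(1-L_0^*r)^{-1}$.*

(iii) *Assumption 1.1 implies Assumption 1.3 with $A=F'(\hat x)$ and $b=1+K_0(r+\rho)$. If $q=K_0\rho<1$, then $\omega_q\le\psi$.*

*Proof* (i) Let $w=(\beta^{s/2}I+T^{s/2})^{-1}e_0$ and take $z$ from Lemma 2.1(i). By (1.6),
$$\langle e_0,x-\tilde x\rangle\le\|w\|\big(\beta^{s/2}\|x-\tilde x\|+m\|T^{s/2}z\|\big).$$
Since $\lambda^{s/2}\le\beta^{s/2}(1+\lambda/\beta)$ for $\lambda\ge0$,
$$\|T^{s/2}z\|\le\beta^{s/2}\big(b\|x-\tilde x\|+\beta^{-1}\|A^*(F(x)-F(\tilde x))\|\big).$$
Together these give (1.5) with $q=0$ and the stated constant.

(ii) Passing to adjoints in the two conditions, we obtain
$$\|(F'(x)-A)^*\xi\|\le L_0r\|A^*\xi\|,\qquad \|A^*(F'(x)-A)v\|\le L_0^*r\|Tv\|.$$
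The first inequality gives Assumption 1.3. The second and the mean value theorem give
$$\|A^*(F(x)-F(\tilde x))-T(x-\tilde x)\|\le L_0^*r\|T(x-\tilde x)\|,$$
which implies (1.7).

(iii) Assumption 1.1 gives $\|F'(x)^*\xi\|\le(1+K_0\|x-z\|)\|F'(z)^*\xi\|$ for all $x,z\in U$. This proves the first claim. Integration along a segment and (2.2) give

$$F(x)-y=A(x-\hat x+\ell(x)),\qquad \|\ell(x)\|\le\tfrac12K_0\|x-\hat x\|^2. \tag{2.10}$$

With $w=(\beta I+T)^{-1}e_0$ we therefore have
$$\langle e_0,x-\tilde x\rangle=\beta\langle w,x-\tilde x\rangle+\langle w,A^*(F(x)-F(\tilde x))\rangle-\langle Tw,\ell(x)-\ell(\tilde x)\rangle .$$
Since $\beta\|w\|=\psi(\beta)$ and $\|Tw\|\le\rho$, the second claim follows. □

**Corollary 2.6** *Let (1.4) and one of the following hold:*

(a) *Assumption 1.3 and (1.6) with $s=2$;*

(b) *Assumption 1.2 with $L_0r<1$, $L_0^*r<1$ and $A=F'(x_0)$;*

(c) *Assumption 1.1 with $K_0\rho<1$ and $A=F'(\hat x)$.*

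*Then $\|x_\alpha^\delta-\hat x\|=O(\chi^{-1}(\delta))$ as $\delta\to0$, uniformly over the data and the outputs of Rule 1.*

*If instead Assumption 1.3 and (1.6) hold for some $s\in(0,2]$, and $e_0\in R(T^{\nu/2})$ with $0<\nu\le s$, then the error is $O(\delta^{\nu/(\nu+1)})$.*

*Proof* Condition (1.4) gives $\psi(\beta)\le\|w\|\varphi(\beta)$. For small $\delta$, the choice $\beta=\varphi^{-1}(\chi^{-1}(\delta))$ yields $\Psi(\delta)\le(\|w\|+1)\chi^{-1}(\delta)$. Now apply Lemma 2.5 and Theorem 2.4. For the last assertion, use $\beta^{s/2}\lambda^{\nu/2}/(\beta^{s/2}+\lambda^{s/2})\le\beta^{\nu/2}$ and take $\beta=\delta^{2/(\nu+1)}$. □

We turn to lower bounds. Under Assumption 1.1, Jin [10] used the Euler equation to bound the linearized error by the nonlinear one in his study of saturation. The next lemma serves that purpose under Assumption 1.3.

**Lemma 2.7** *Let $x\in U$ minimize (1.2), and put $E=\|x-\hat x\|$ and $\eta=\|y^\delta-y\|$. Then*

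$$f(\alpha,x)\le\eta^2+b^4\alpha E^2 \tag{2.11}$$

*and, for all $v\in X$,*

$$|\langle e_0,v\rangle|\le b\Big(E+\frac\eta{\sqrt\alpha}\Big)\Big(\|v\|+\frac1\alpha\|A^*F'(x)v\|\Big). \tag{2.12}$$

*Proof* By Lemma 2.1 and (2.3), $F(x)-y=Az=F'(x)h$ with $\|z\|\le bE$ and $\|h\|\le b^2E$. So (2.1) gives (2.11).

The Euler equation $F'(x)^*(F(x)-y^\delta)+\alpha(x-x_0)=0$ yields
$$\langle e_0,v\rangle=\langle x-\hat x,v\rangle+\frac1\alpha\langle z,A^*F'(x)v\rangle-\frac1\alpha\langle y^\delta-y,F'(x)v\rangle .$$
By (2.3), $\|F'(x)v\|^2\le b\|v\|\|A^*F'(x)v\|$. Hence $\|F'(x)v\|/\sqrt\alpha\le b(\|v\|+\alpha^{-1}\|A^*F'(x)v\|)$, and (2.12) follows. □

**Theorem 2.8** *Suppose that either*

(H1) *Assumption 1.3 and (1.7) hold, or*

(H2) *Assumption 1.1 holds, $K_0\rho<1$ and $A=F'(\hat x)$.*

*There is a constant $C_1$, depending only on $c,\theta,b$ and on $m$ or $K_0\rho$, with the following property. If $C_1\Psi(\delta)<r-\rho$, then for all data with $\|y^\delta-y\|\le\delta$ and every choice in Rule 1,*
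$$\|x_\alpha^\delta-\hat x\|\le C_1\Psi(\delta),\qquad C_1^{-1}\Psi(\delta)\le\|\bar x-\hat x\|\le C_1\Psi(\delta).$$
*In particular, the two-sided bound holds for $x_\alpha^\delta$ at every root. Moreover, if $x_\beta$ denotes any minimizer for exact data and parameter $\beta$, then*
$$\Psi(\delta)\le C_1\inf_{\beta>0}\Big(\|x_\beta-\hat x\|+\frac\delta{\sqrt\beta}\Big).$$

*Proof* The bound for $x_\alpha^\delta$ follows from Theorem 2.4 and Lemma 2.5. We claim that for every finite $\alpha$ and every minimizer $x\in U$,

$$\psi(\alpha)\le C_0\big(E+\eta/\sqrt\alpha\big). \tag{2.13}$$

Put $u=\alpha^2(\alpha I+T)^{-2}e_0$. Then $\langle e_0,u\rangle=\psi(\alpha)^2$, $\|u\|\le\psi(\alpha)$ and $\|Tu\|\le\alpha\psi(\alpha)$.

Under (H1), difference quotients in (1.7) give $\|A^*F'(x)u\|\le m\|Tu\|$. So (2.12) with $v=u$ proves (2.13) with $C_0=b(1+m)$.

Under (H2), take $v=u+k(\hat x,x,u)$. Then $F'(x)v=Au$, $\|v\|\le b\psi(\alpha)$ and $\langle e_0,v\rangle\ge\psi(\alpha)^2-E\psi(\alpha)$. So (2.12) proves (2.13) with $C_0=1+b(1+b)$.

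For exact data, $\|x_\beta-x_0\|\le\rho$. Thus (2.13) with $\eta=0$ gives the last assertion of the theorem.

It remains to estimate $\bar E=\|\bar x-\hat x\|$. In the first case of Rule 1, $\bar x=x_\alpha^\delta$ and $\bar E=\rho\ge\Psi(\delta)$. In the second case, $\bar x\in U$ by Lemma 2.3, and (2.11) gives $\delta/\sqrt{\bar\alpha}\le b^2\bar E/\sqrt{c-1}$. By (2.13),
$$\Psi(\delta)\le\psi(\bar\alpha)+\frac\delta{\sqrt{\bar\alpha}}\le\Big(C_0+\frac{(C_0+1)b^2}{\sqrt{c-1}}\Big)\bar E .$$
In the other direction,
$$\psi(\bar\alpha)\le\theta\psi(\alpha)\le\theta C_0\big(\|x_\alpha^\delta-\hat x\|+\delta/\sqrt\alpha\big).$$
By Theorem 2.4 and Lemma 2.5, it follows that $\omega(\bar\alpha)\le C_2\Psi(\delta)$, where $C_2$ depends only on the listed constants. For $C_1$ large enough, Lemma 2.3 applies and gives $\bar E\le7\gamma bC_2\Psi(\delta)$. □

The next theorem shows that the stability inequality in Corollary 2.6(a) cannot be weakened if the rate is to be uniform. Here $A$ is fixed, while $\hat x$, $x_0$ and $y=F(\hat x)$ vary.

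**Theorem 2.9** *Let $F=A\circ G$, where $A$ is bounded, linear and injective, and $G$ is a $C^1$ diffeomorphism of $X$ with $\|G'(x)\|,\|G'(x)^{-1}\|\le b$. Suppose that (1.2) always has a minimizer, and fix $c>1$ and $\theta\ge1$. The following are equivalent.*

(a) *There is $m$ such that $\|T(x-\tilde x)\|\le m\|A^*(F(x)-F(\tilde x))\|$ for all $x,\tilde x\in X$.*

(b) *There is $C$ such that $\|x_\alpha^\delta-\hat x\|\le C\Psi(\delta)$ for all $\hat x$, $x_0$, $\delta$, all admissible data and all outputs of Rule 1.*

(c) *There is $C$ such that $\|x_\alpha^\delta-\hat x\|\le C\delta^{2/3}$ in all those cases of (b) in which $x_0-\hat x=Tw$ with $\|w\|\le1$.*

*Proof* Assumption 1.3 holds with $r=\infty$. So (a) implies (b) by Lemma 2.5(i) and Theorem 2.4. In the situation of (c) we have $\psi(\beta)\le\beta$, hence $\Psi(\delta)\le2\delta^{2/3}$. Thus (b) implies (c).

Assume (c). Fix $\hat x$ and $\|w\|\le1$, and take $x_0=\hat x+Tw$ and exact data. For any $\alpha>0$, let $x_\alpha$ be a minimizer and $E=\|x_\alpha-\hat x\|$. We claim that $E\le C^3b^4\alpha$.

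We may assume $E>0$. Then $F(x_\alpha)\ne y$, so $c\delta^2=f(\alpha,x_\alpha)$ defines a number $\delta>0$. For this noise level, $x_\alpha$ is an output of Rule 1. In the second case of the rule it is a root. In the first case, the inequality
$$c\delta^2+\alpha\|x_\alpha-x_0\|^2\le\|F(x_0)-y\|^2$$
forces $x_\alpha=x_0$. Now (c) and (2.11) give $E^3\le C^3\delta^2\le C^3b^4\alpha E^2$, which proves the claim.

With $m=C^3b^5$, (2.12) becomes
$$|\langle w,Tv\rangle|\le m\big(\alpha\|v\|+\|A^*F'(x_\alpha)v\|\big).$$
Let $\alpha\to0$ and then take the supremum over $w$. This gives $\|Tv\|\le m\|TG'(\hat x)v\|$ for all $\hat x,v\in X$.

Along the curve $x(t)=G^{-1}((1-t)G(\tilde x)+tG(x))$ we therefore have
$$\|T\dot x(t)\|\le m\|T(G(x)-G(\tilde x))\|=m\|A^*(F(x)-F(\tilde x))\|.$$
Integration over $[0,1]$ gives (a). □

**Remark 2.10** Under (H1) or (H2), $\Psi(\delta)\to0$ without any source condition, so Theorem 2.8 applies for all small $\delta$. It suffices to show $e_0\perp\ker A$. For $v\in\ker A$ we have $F(\hat x+tv)-y=Az_t$ with $\|z_t\|=O(t^2)$. This follows from (1.7) and Lemma 2.1(i) under (H1), and from (2.10) under (H2). By Lemma 2.1(ii), equation (1.1) has a solution within $O(t^2)$ of $\hat x+tv$. Since $\hat x$ is a solution closest to $x_0$, we get $\langle e_0,v\rangle=0$.

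**Remark 2.11** The restriction $(1+L_0r)(1+L_0^*r)<2$ of [2] implies $L_0r<1$ and $L_0^*r<1$. Hence Corollary 2.6(b) contains [2, Theorem 2.5], for every $c>1$ and without a second derivative or multiplicativity of $\chi^{-1}$. By Lemma 2.5(ii), the two-sided estimate of Theorem 2.8 also holds in that setting.

## 3 Examples

In the first example, the derivative satisfies none of the Lipschitz-type conditions discussed in Sect. 1.

**Example 3.1** Let $X=Y=\ell^2$, $Ax=(\sigma_jx_j)$ and $F(x)=(\sigma_jg(x_j))$, where $0<\sigma_j\to0$. Let $g\in C^1(\mathbb R)$ satisfy $g(0)=0$ and $b^{-1}\le g'\le b$. Then $F$ is weakly sequentially continuous. Since $\sigma_j\to0$, it is Fréchet differentiable, with $F'(x)v=(\sigma_jg'(x_j)v_j)$.

Assumption 1.3 and (1.7) hold coordinatewise, with $r=\infty$ and $m=b$. Theorem 2.8 thus applies for every $x_0$, $\hat x$ and $\delta$, however large $b$ is. In particular, the error is $O(\delta^{2/3})$ if $e_0\in R(T)$.

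We may choose $g'$ to be Lipschitz at no point, for instance a constant plus a Weierstrass function. Varying one coordinate then shows that Assumptions 1.1 and 1.2 fail on every ball, and that $F'$ is Lipschitz at no point.

**Example 3.2** Return to Example 1.5, with arbitrary $x_0$ and $\hat x$ and any finite $r>\rho$. For $x,\tilde x\in U$,
$$g(x)-g(\tilde x)=M\,(x-\tilde x),\qquad M=\int_0^1g'(\tilde x+\tau(x-\tilde x))\,d\tau,$$
and the functions $M$ and $1/M$ are uniformly bounded in $H^1$.

First let $K=I$. This is numerical differentiation of a signal observed through the nonlinearity $g$. Here
$$\|A^*\xi\|=\sup\Big\{\int_0^1\xi\phi:\ \|\phi\|_{H^1}\le1\Big\}.$$
Multiplication by $M$ and by $1/M$ is uniformly bounded in this norm, so (1.7) holds and Theorem 2.8 applies. The error is $O(\delta^{2/3})$ whenever
$$e_0\in R(T)=\{u\in H^3:u'(0)=u'(1)=0\}.$$

Next let $(K\xi)(t)=\int_0^t\xi$. Then
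$$\|K\xi\|=\sup\Big\{\int_0^1\xi\phi:\ \phi\in H^1,\ \phi(1)=0,\ \|\phi'\|_{L^2}\le1\Big\}.$$
Multiplication by $1/M$ is uniformly bounded on this test space, so (1.6) holds with $s=1$. Corollary 2.6 gives the rate $O(\delta^{\nu/(\nu+1)})$ for $e_0\in R(T^{\nu/2})$, $0<\nu\le1$. Neither conclusion requires $x_0$ to be close to $\hat x$.

The last example shows that the bound $K_0\rho<1$ cannot be enlarged.

**Example 3.3** Let $F:\mathbb R^2\to\mathbb R$, $F(x)=x_1-x_2^2/2$, $y=0$ and $x_0=(a,0)$ with $a>1$. Assumption 1.1 holds on every ball with $K_0=1$ and $k(x,z,v)=((z_2-x_2)v_2,0)$.

There are two solutions closest to $x_0$, namely $\hat x_\pm=(a-1,\pm\sqrt{2a-2})$, and $K_0\rho=\sqrt{2a-1}$. Both satisfy
$$x_0-\hat x_\pm=F'(\hat x_\pm)^*1\in R\big(F'(\hat x_\pm)^*F'(\hat x_\pm)\big).$$
The outputs of Rule 1 cannot converge to both points, so the conclusion of Corollary 2.6(c) fails for at least one of them. As $a\downarrow1$, we have $K_0\rho\downarrow1$.
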